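# MAXIMUM COMPONENT RISK OF SHRINKAGE UNDER SEQUENTIAL ALLOCATION

Claude

*Autonomous unpublished manuscript*

## Summary

The means of $p$ normal populations with a known common variance are estimated under squared error, the usual estimator having risk 1 in each component. If the populations are sampled equally, an average risk tending to zero at some point forces the maximum component risk to infinity. We show that the maximum can be kept bounded when the same total sampling effort, taken to be divisible, is allocated sequentially. Its least limiting value as $p\to\infty$ is

$$M^*=\max_{x>0}\,\bigl(x^2+x\sqrt{8/\pi}\,\bigr)\bigl(\Phi(-x)+\tfrac12e^{-x^2/2}\bigr)\approx1.212 .$$

For large $p$, any bound above $M^*$ is met by a minimax procedure. On a ball of exponentially large radius, this procedure matches the average risk of any prescribed estimator applied to a fixed fraction of the sample, up to a constant factor and an exponentially small term.

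We also show, for every $p$, that the total saving obtained by applying any estimator of finite risk to one eleventh of the sample can be divided exactly equally among the components by a two-stage design.

*Key words and phrases:* Component risk, Stein estimation, sequential allocation, optimal stopping, information inequality.

## 1. Introduction

Let $X$ be a $p$-variate normal vector with mean $\theta$ and identity covariance. Following Stein [15], James and Stein [8] gave an estimator which, for $p\ge3$, has smaller total risk than $X$ everywhere and has total risk 2 at the origin. The risk of one of its components, however, can be about $p/4$. Efron and Morris [5] responded by limiting the distance through which an observation is moved. Alam and Mitra [1] proposed a smoother family of rules and found conditions for its minimaxity. They also tabulated the maximum component risk (MCR) against the fraction $s$ of the James–Stein saving kept at the origin. The question behind their table is how well every individual can be protected while the collective saving is retained.

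With the data $X$ there are two obstacles. First, $X_i$ is admissible for $\theta_i$, so no other estimator keeps every component risk at or below 1. Second, an average risk $\rho$ at one point forces an MCR of order at least $\log(1/\rho)$; see Bickel [2], Brown and Low [4], and (3.1) below. Recent restricted empirical Bayes rules, such as those of Koenker and Gu [9], work within these limits.

Both obstacles depend on the sample sizes being fixed in advance. In this paper only their total is fixed. We assume a known variance and divisible sampling effort, and obtain two results.

The first gives the exact price of keeping the whole saving. Every sequential procedure with average risk $\rho$ at some point has MCR at least $M^*-4\sqrt\rho$. Conversely, for large $p$, there is a minimax procedure with MCR at most $M^*+\varepsilon$ and exponentially small risk at the origin. Thus the least MCR compatible with $s\ge1$ tends to $M^*\approx1.212$. The construction applies to any estimator, such as a thresholding, isotonic or low-rank rule. It preserves the order of the average risk in the sense of (3.4).

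The second result concerns component risks below 1. If an estimator has finite average risk $\bar r(\theta)$, there is a two-stage procedure in which *every* component has risk exactly

$$\tfrac{10}{11}+\tfrac1{11}\,\bar r\bigl(\theta/\sqrt{11}\bigr).$$

This holds for all $p$ and $\theta$. For the James–Stein estimator, each component receives its full share of the James–Stein saving as $|\theta|\to\infty$, and no procedure can give all components more.

The closest earlier work combining shrinkage with sequential sampling concerns total risk. Natarajan and Strawderman [12] use the Stein effect to stop early, and Rosenman and Hunter [13] choose allocations to reduce the risk of a shrinkage estimator. Lin, Ham and Bojinov [10] compare adaptive and uniform sampling under total mean squared error. Imbens, Qin and Wager [7] make a large-deviation comparison for selecting the best population. The idea that a logarithmic factor can be removed by concentrating effort on a few doubtful coordinates is known from sparse recovery (Haupt, Castro and Nowak [6]; Malloy and Nowak [11]). The wedge used below has the shape of the inner acceptance region of Sobel and Wald [14].

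Section 2 defines the two procedures, denoted by $\xi$ and $\zeta$. Sections 3 and 4 prove the first result, and Section 5 proves the second. Four one-dimensional lemmas are given in the Appendix.

## 2. Procedures $\xi$ and $\zeta$

Population $i$ is represented by

$$X_i(u)=\theta_iu+W_i(u),\qquad u\ge0,$$

where $W_1,\dots,W_p$ are independent standard Brownian motions. The *mean* of a segment is its increment divided by its length. This is the usual idealization of sampling with many observations per population, and we do not treat rounding.

A *procedure* $\delta$ observes initial segments of the paths, in an order and to lengths $\tau_1,\dots,\tau_p$ that may depend on what has been seen. It then reports $\delta_1,\dots,\delta_p$. We require that, surely,

$$\tau_1+\dots+\tau_p\le p. \tag{2.1}$$

In particular, $\tau_i$ is a bounded stopping time for $X_i$ when the other paths and any randomization are included in the initial $\sigma$-field, and $\delta_i$ is measurable at that time. The lower bounds use only these facts and (2.1). Write

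$$R_i(\delta,\theta)=E_\theta(\delta_i-\theta_i)^2,\qquad \mathrm{MCR}(\delta)=\sup_\theta\max_iR_i(\delta,\theta).$$

A bar denotes an average over $i$, so the total risk is $p\bar R$.

The *balanced design* has $\tau_i=1$ and yields $X=X(1)$. An *estimator* is a function $d(X)$ with finite risk at every $\theta$. Its component risks are denoted by $r_i(\theta)$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put

$$k=\sqrt{8/\pi},\qquad q(x)=\Phi(-x)+\tfrac12e^{-x^2/2}.$$

The derivative of $x(x+k)q(x)$ is $(2x+k)\{q(x)-\frac14x(x+k)e^{-x^2/2}\}$, and $e^{x^2/2}q(x)$ decreases from the value 1 at $x=0$. Hence $x(x+k)q(x)$ has a unique positive maximizer $z$. It satisfies $z<2$ and

$$4q(z)=z(z+k)e^{-z^2/2}. \tag{2.2}$$

Numerically, $z\approx1.107$ and $q(z)\approx0.405$. With $\nu=1+k/z$, we have $M^*=\nu z^2q(z)$.

For a Brownian motion $B$ with drift $\mu$, and for $\beta>0$, define the wedge stopping time

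$$\sigma=\inf\Bigl\{u\ge\beta:\ |B(u)|\le\frac{z(u-\beta)}{2\sqrt\beta}\Bigr\}. \tag{2.3}$$

Lemma 1 of the Appendix shows that

$$E_0\sigma=\beta\nu,\qquad \sup_\mu\mu^2P_\mu(\sigma<\infty)=\frac{M^*}{\beta\nu}. \tag{2.4}$$

**The procedure $\xi$.** Let $d$ be an estimator, let $t<1/6$, $\gamma$ and $c$ be positive constants, and take $\beta\nu=1-6t$.

1. Observe every population for time $t$, and compute $m=t^{-1/2}d(t^{-1/2}X(t))$.
2. Observe every population for a further time $t$, and let $Y$ be the vector of means of these segments. Put
$$A=\{|Y-m|^2\le p(t^{-1}+\gamma),\ |Y|\le2e^{cp}\}.$$
3. If $A$ fails, complete the balanced design and report $J=X-X/(p+|X|^2)$.
4. If $A$ occurs, run the paths $X_i(2t+u)-X_i(2t)-m_iu$ simultaneously, each until its wedge time $\sigma_i$. End this phase when all have stopped or when it has used total time $(1-3t)p$. Report $m_i$ for those that stopped. If $K\ge1$ populations remain, observe each for a further time $tp/K$ and report the mean of that last segment.

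Condition (2.1) holds. The motivation is that a nearly correct $m_i$ is confirmed cheaply, while (2.4) limits the expected loss from confirming an incorrect one. If few values are incorrect, their populations can be sampled heavily at little total cost.

**The procedure $\zeta$.** Write $d(x)=x+g(x)$. Let $0<t\le1/11$, and put

$$v=t^{-1}-3\ge8,\qquad \lambda=\sqrt{vt}<1.$$

Let $a_i(y)$ be the $i$-th component risk of the estimator $x+\lambda g(\lambda x)$ at the parameter value $y/\sqrt v$. It is finite, because the $N(\mu,\lambda^2I)$ density is at most $\lambda^{-p}$ times the $N(\mu,I)$ density. Being an everywhere finite normal risk function, it is continuous. Put

$$V_i=\frac4v\cdot\frac{a_i-1}{a_i+3},\qquad Q=\frac{\bar a-1}{v},\qquad N_i=\frac{4/9}{2/3+Q-V_i}. \tag{2.5}$$

In Section 5 we show that $N_i>0$, and we obtain bounded functions $h_i$ satisfying

$$h_i^2+2\,\partial h_i/\partial y_i=V_i. \tag{2.6}$$

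Observe every population for time $1/3$, obtaining the vector of means $Y$. Then observe population $i$ for a further time $N_i(Y)$, and let $Z_i$ be the mean of that segment. Report

$$\zeta_i=\tfrac13Y_i+\tfrac23Z_i+h_i(Y). \tag{2.7}$$

Here $V_i(Y)$ is an unbiased estimate of the change in risk caused by $h_i$. The second stage gives more sampling to the components for which this change is unfavourable.

## 3. Maximum component risk of $\xi$

Consider first the balanced design, and suppose that $\bar r(0)\le\rho\le1/e$. Choose $i$ with $r_i(0)\le\rho$, and let $e_i$ be the $i$-th unit vector. At $\theta=xe_i$, the Cauchy–Schwarz inequality gives $|E_\theta d_i|\le e^{x^2/2}\sqrt\rho$. Taking $x^2=\log(1/\rho)$, we get

$$\mathrm{MCR}(d)\ge\bigl(\sqrt{\log(1/\rho)}-1\bigr)^2. \tag{3.1}$$

This is the argument of [4]. For sequential procedures the bound takes the following form.

**THEOREM 3.1.** *For every $p$, every procedure $\delta$ and every $\theta$,*

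$$\mathrm{MCR}(\delta)\ge M^*-4\sqrt{\bar R(\delta,\theta)}. \tag{3.2}$$

PROOF. By translation, let $\theta=0$, and assume that $\bar R(\delta,0)$ is finite. Fix $i$ and put

$$B(u)=\sqrt\nu\,X_i(u/\nu),\qquad T=\nu\tau_i,\qquad \hat\mu=\delta_i/\sqrt\nu .$$

At the parameter values $\pm z\sqrt\nu\,e_i$, the drift of $B$ is $\pm z$. The likelihood ratios with respect to the origin are $e^{-z^2/2}e^{y_\pm}$, where

$$y_\pm=\pm zB(T)-z^2(T-1)/2.$$

Define $\Psi(y)=e^y$ for $y\le0$ and $\Psi(y)=1+y$ for $y>0$. Then $0<\Psi(y)\le e^y$, and $|\Psi(y_+)-\Psi(y_-)|\le2z|B(T)|$. Therefore

$$\begin{aligned}
\frac{2e^{z^2/2}}{\nu}\,\mathrm{MCR}(\delta)&\ge E_0\bigl[(\hat\mu-z)^2\Psi(y_+)+(\hat\mu+z)^2\Psi(y_-)\bigr]\\
&\ge z^2E_0[\Psi(y_+)+\Psi(y_-)]-4z^2E_0|\hat\mu B(T)| .
\end{aligned}$$

By Lemma 2,

$$E_0[\Psi(y_+)+\Psi(y_-)]\ge2e^{z^2/2}q(z)+\tfrac12z^2\nu(1-E_0\tau_i).$$

By Wald's identity, $E_0|\hat\mu B(T)|\le\{R_i(\delta,0)E_0\tau_i\}^{1/2}$. Average over $i$, using (2.1) and the Cauchy–Schwarz inequality. This gives

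$$\mathrm{MCR}(\delta)\ge\nu z^2q(z)-2\nu z^2e^{-z^2/2}\sqrt{\bar R(\delta,0)} .$$

By (2.2), the last coefficient equals $8q(z)$, which is less than 4. ∎

**THEOREM 3.2.** *Let $\varepsilon>0$. There are positive constants $t,\gamma,c,C$ and $p_0$, depending only on $\varepsilon$, such that for every $p\ge p_0$ and every estimator $d$,*

$$\mathrm{MCR}(\xi)\le M^*+\varepsilon, \tag{3.3}$$

$$\bar R(\xi,\theta)\le C\,\bar r(\sqrt t\,\theta)+e^{-cp}\qquad\text{whenever }|\theta|\le e^{cp}. \tag{3.4}$$

PROOF. *Choice of constants.* Choose $t$ so that $M=M^*/(1-6t)$ satisfies $M+2t\le M^*+\varepsilon/2$. By Lemma 1 there is $\mu_0>0$ such that, for $|\mu|\le\mu_0$, we have $E_\mu\sigma\le1-5t$ and $\sigma$ has a uniformly bounded exponential moment. Put $C_1=2/(t\mu_0)^2$, and choose $\gamma$ so that

$$2\gamma C_1\le\varepsilon/4,\qquad 2\gamma(1+C_1)\le1/4. \tag{3.5}$$

Write

$$\mu_i=\theta_i-m_i,\qquad D=p^{-1}\sum_i\mu_i^2,\qquad G=\{i:|\mu_i|\le\mu_0\}.$$

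These are determined by step 1, and $ED=t^{-1}\bar r(\sqrt t\,\theta)$. We regard $J$ and the untruncated times $\sigma_i$ as functions of the full paths, whether or not they are observed. Given step 1, the $\sigma_i$ are independent of each other and of $Y$, and $t|Y-m|^2$ is non-central $\chi^2_p$ with parameter $tpD$. Also $|J-X|\le1/(2\sqrt p)$.

Chernoff's bound therefore provides $c>0$ such that, for large $p$, each of the following is at most $\eta=e^{-4cp}$. The first three probabilities are conditional on step 1.

- (a) The probability that $\sum_{i\in G}\sigma_i>(1-4t)p$.
- (b) The probability that $|Y-m|^2>p(t^{-1}+\gamma)$, when $D\le\gamma/2$.
- (c) The probability that $|Y-m|^2\le p(t^{-1}+\gamma)$, when $D\ge2\gamma$.
- (d) The quantities $P(|J-\theta|^2<p/2)$ and $E(|J-\theta|^2-2p)^+$.

For large $p$ we also have $P(|Y-\theta|>e^{cp})\le\eta$. None of these choices depends on $d$ or $\theta$.

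*Risk in step 4.* Let $n=p-|G|$, so that $n\le pD/\mu_0^2$. Suppose that the event in (a) fails and that $K\ge1$. The allowance for the wedge phase was then exhausted at some common clock time $T$, and

$$(1-3t)p=\sum_i\min(\sigma_i,T)\le(1-4t)p+nT.$$

Thus $nT\ge tp$. At most $p/T\le n/t$ members of $G$ have $\sigma_i>T$, so $K\le2n/t$.

A population that stops has squared error $\mu_i^2$, and it can stop only if $\sigma_i<\infty$. A remaining population has conditional mean squared error $K/(tp)\le1/t$. By (2.4) and (a), on $A$,

$$E[(\xi_i-\theta_i)^2\mid\text{steps 1, 2}]\le\min(\mu_i^2,M)+H,\qquad H=\min\Bigl(\frac1t,\ C_1D+\frac\eta t\Bigr). \tag{3.6}$$

*Proof of (3.3).* The event $A$ depends only on the paths up to time $2t$. Hence $E[(X_i-\theta_i)^2;A^c]\le2t+P(A^c)$. Replacing $X_i$ by $J_i$ adds at most $2/\sqrt p$.

Treating $D\le2\gamma$ and $D>2\gamma$ separately, and using (c), we obtain $E[H;A]\le2\gamma C_1+\eta/t$. Consequently

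$$R_i(\xi,\theta)\le P(A^c)+MP(A)+2t+2\gamma C_1+2/\sqrt p+\eta/t .$$

Since $M>1$, this is at most $M^*+\varepsilon$ for large $p$.

*Proof of (3.4).* If $|\theta|\le e^{cp}$, then (b) gives $P(A^c)\le2ED/\gamma+2\eta$. By (d),

$$E[|J-\theta|^2;A^c]\le2pP(A^c)+\eta.$$

Combining this with (3.6), we get

$$\bar R(\xi,\theta)\le(4/\gamma+1+C_1)\,ED+(5+1/t)\,\eta ,$$

which proves (3.4) for large $p$. ∎

**COROLLARY 3.1.** *Let $\rho_p\to0$ with $\log(1/\rho_p)=o(p)$. Then*

$$\lim_{p\to\infty}\ \inf\{\mathrm{MCR}(\delta):\bar R(\delta,0)\le\rho_p\}=M^*.$$

PROOF. Use Theorem 3.1, and Theorem 3.2 with $d=0$. ∎

The choice $\rho_p=2/p$ is the requirement $s\ge1$ of [1]. For this choice the balanced design needs an MCR of at least $(1-o(1))\log p$, by (3.1).

More generally, let $\Theta_p$ be star-shaped about the origin and contained in the ball of radius $e^{cp}$. Examples are the sparse vectors, monotone sequences or low-rank arrays in that ball. By (3.4),

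$$\sup_{\Theta_p}\bar R(\xi,\theta)\le C\sup_{\Theta_p}\bar r(\theta)+e^{-cp}.$$

The protection (3.3) holds whether or not $\theta$ belongs to $\Theta_p$.

## 4. Minimax property of $\xi$

We first check that sequential allocation does not change the minimax value. Let $\delta$ have finite risk and bias $b(\theta)$. Since $\tau_i$ is bounded, the likelihood ratio is smooth in $\theta_i$ in mean square. Differentiation gives

$$1+\partial_ib_i=\mathrm{Cov}_\theta(\delta_i,W_i(\tau_i)),\qquad E_\theta W_i(\tau_i)^2=E_\theta\tau_i.$$

The variance of $\delta_i-W_i(\tau_i)$ is non-negative, so

$$R_i(\delta,\theta)+E_\theta\tau_i-2\ge b_i^2+2\,\partial_ib_i . \tag{4.1}$$

This is a form of the sequential information inequality of Wolfowitz [17].

Multiply (4.1) by $\psi^2$, where $\psi$ is smooth with compact support, and integrate by parts in $\theta_i$. Since $b_i^2\psi^2-4b_i\psi\,\partial_i\psi\ge-4(\partial_i\psi)^2$, summation over $i$ and (2.1) give

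$$p\int\{1-\bar R(\delta,\theta)\}\,\psi^2\,d\theta\le4\int|\nabla\psi|^2\,d\theta . \tag{4.2}$$

Dilating $\psi$ shows that $\sup_\theta\bar R(\delta,\theta)\ge1$. Thus the minimax total risk is still $p$.

**THEOREM 4.1.** *With the constants of Theorem 3.2, and with $p_0$ increased if necessary, $\bar R(\xi,\theta)<1$ for every $p\ge p_0$, every estimator $d$ and every $\theta$. In particular, $\xi$ is minimax, and Corollary 3.1 remains true when the infimum is restricted to minimax procedures.*

PROOF. Put $S=|X|^2$. Stein's identity [16] and Jensen's inequality give, for $p\ge5$,

$$E|J-\theta|^2=p+E\Bigl[\frac{5S}{(p+S)^2}-\frac{2p}{p+S}\Bigr]\le p-\frac{p}{2p+|\theta|^2}.$$

By (3.6),

$$p\bar R(\xi,\theta)\le E|J-\theta|^2+E\bigl[\,p\min(D,M)+pH-|J-\theta|^2;\ A\,\bigr].$$

Let $A'$ be the part of $A$ on which $D>2\gamma$ or $|J-\theta|^2<p/2$. By (3.5), the last integrand is non-positive on $A\setminus A'$ for large $p$. Hence

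$$\bar R(\xi,\theta)\le1-\frac1{2p+|\theta|^2}+(M+1/t)P(A'). \tag{4.3}$$

If $|\theta|\le4e^{cp}$, then (c) and (d) give $P(A')\le2e^{-4cp}$, whereas $2p+|\theta|^2\le2p+16e^{2cp}$.

If $|\theta|>4e^{cp}$, then $A$ implies $|Y-\theta|\ge|\theta|/2$. Markov's inequality gives $P(A')\le48p^2/(t^2|\theta|^4)$.

In both cases the right side of (4.3) is less than 1 once $p$ exceeds a bound depending only on $\varepsilon$. ∎

## 5. Dominating property of $\zeta$

By Theorem 3.1, a procedure with MCR at most 1 has average risk greater than $1/400$ everywhere. Complete protection therefore costs part of the saving. The next theorem shows how a saving can be shared so that no component does worse than any other.

**THEOREM 5.1.** *Let $p\ge1$, let $d$ be any estimator with finite risk, and let $0<t\le1/11$. Then $\zeta$ is well defined, satisfies (2.1), and has*

$$R_i(\zeta,\theta)=1-t+t\,\bar r(\sqrt t\,\theta)\qquad\text{for all }i\text{ and }\theta. \tag{5.1}$$

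To interpret (5.1), take the balanced design and apply $d$ to a fraction $t$ of the sample. Combine the result with the mean of the remainder, using weights $t$ and $1-t$. The right side of (5.1) is the *average* risk of this rule. Under $\zeta$ it is the risk of *each* component.

PROOF. Fix the coordinates of $y$ other than $y_i$. As a function of $y_i/\sqrt v$, $a_i$ is the risk of a randomized estimator of one normal mean. Lemma 3, after rescaling, gives

$$\int(4\psi'^2+V_i\psi^2)\,dy_i\ge0$$

for every compactly supported Lipschitz function $\psi$. Lemma 4 then provides a measurable solution of (2.6) with $|h_i|\le2/\sqrt v$.

Next we check the budget. The denominator of $N_i$ in (2.5) is

$$\kappa+\frac{16}{v(a_i+3)},\qquad\text{where}\quad \kappa=\frac23+Q-\frac4v\ge\frac23-\frac5v>0 .$$

So $N_i$ is positive and, for fixed $\kappa$, is a concave function of $a_i$. By Jensen's inequality,

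$$\bar N\le\frac49\Bigl\{\frac23+\frac{\bar a-1}v-\frac4v\cdot\frac{\bar a-1}{\bar a+3}\Bigr\}^{-1}=\frac49\Bigl\{\frac23+\frac{(\bar a-1)^2}{v(\bar a+3)}\Bigr\}^{-1}\le\frac23 .$$

This proves (2.1).

Now $Y\sim N(\theta,3I)$ and, given $Y$, $Z_i\sim N(\theta_i,1/N_i)$. Stein's identity, (2.5) and (2.6) give

$$R_i(\zeta,\theta)=\frac13+E\Bigl[h_i^2+2\,\partial_ih_i+\frac4{9N_i}\Bigr]=1+EQ(Y). \tag{5.2}$$

To evaluate this, let $Z'$ be an independent standard normal vector and put $U=\lambda(Y/\sqrt v+Z')$. Since $\lambda^2(1+3/v)=1$, we have

$$U\sim N(\sqrt t\,\theta,I),\qquad E(Z'\mid U)=\lambda(U-\sqrt t\,\theta).$$

It follows that

$$Ea_i(Y)-1=E[\lambda^2g_i(U)^2+2\lambda Z_i'g_i(U)]=\lambda^2\{r_i(\sqrt t\,\theta)-1\}.$$

Average over $i$, divide by $v$, and substitute in (5.2). ∎

For $p\ge3$ the James–Stein estimator satisfies the familiar bound

$$\bar r(\theta)\le1-\frac{(p-2)^2}{p(p-2+|\theta|^2)}.$$

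With this estimator and $t=1/11$, Theorem 5.1 gives

$$R_i(\zeta,\theta)\le1-\frac{(p-2)^2}{p\{11(p-2)+|\theta|^2\}}\qquad\text{for all }i\text{ and }\theta. \tag{5.3}$$

Whenever $|\theta|^2=O(p)$, each component saves an amount bounded away from zero, uniformly in the dimension. This includes the exceptional component at $\theta=\sqrt p\,e_1$, whose James–Stein risk is about $p/4$.

Finally we compare $\zeta$ with all sequential procedures.

**THEOREM 5.2.**

(i) *For every procedure $\delta$ with bounded risk there is a choice of $d$ such that, with $t=1/11$ and $Z'$ a standard normal vector,*
$$\max_iR_i(\zeta,\theta)\le E\bar R(\delta,\theta+\sqrt{11}\,Z')\qquad\text{for all }\theta.$$

(ii) *For $p\ge3$, every procedure with finite risk satisfies*
$$\liminf_{|\theta|\to\infty}|\theta|^2\{1-\max_iR_i(\delta,\theta)\}\le(p-2)^2/p.$$
*Thus the leading constant in (5.3) is best possible.*

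(iii) *If $t>1-1/e$, the risks (5.1) cannot be attained for all $p$ and $d$ by any procedures.*

PROOF. (i) The bias $b$ of $\delta$ is bounded, and so is $\partial_ib_i$, by the covariance formula preceding (4.1). Take $g(x)=t^{-1/2}b(t^{-1/2}x)$. Stein's identity gives

$$t\{r_i(\sqrt t\,\theta)-1\}=E\bigl[(b_i^2+2\,\partial_ib_i)(\theta+Z'/\sqrt t)\bigr].$$

Average over $i$ and apply (4.1), (2.1) and (5.1).

(ii) The best constant in Hardy's inequality $4\int|\nabla\psi|^2\ge(p-2)^2\int\psi^2/|\theta|^2$ is unchanged if $\psi$ is required to vanish on a given ball. A larger lower limit would therefore contradict (4.2).

(iii) Given a procedure, choose $i$ with $E_0\tau_i\le1$. The likelihood ratios at $\pm e_i$ are $L_\pm=\exp(\pm X_i(\tau_i)-\tau_i/2)$. By the Jensen and Cauchy–Schwarz inequalities,

$$2e^{-1/2}\le E_0\bigl[(|\delta_i-1|+|\delta_i+1|)\sqrt{L_+L_-}\,\bigr]\le\sqrt{R_i(\delta,e_i)}+\sqrt{R_i(\delta,-e_i)} .$$

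For $d=0$, (5.1) would thus require $1-t+t^2/p\ge1/e$. Let $p\to\infty$. ∎

We have not determined the largest permissible $t$, which lies between $1/11$ and $1-1/e$. Nor have we determined the least MCR for a fixed saving $s<1$.

## Appendix

### The wedge stopping time

**LEMMA 1.** *The stopping time (2.3) satisfies (2.4). Moreover, $E_\mu\sigma$ is continuous at $\mu=0$, and some exponential moment of $\sigma$ is bounded uniformly for $\mu$ near 0.*

PROOF. By scaling, let $\beta=1$. Given $B(1)=x$, the variable $\sigma-1$ is the time needed to reach 0 by a Brownian motion started at $|x|$ with drift $\alpha=\mu\,\mathrm{sgn}(x)-z/2$. This time has mean $|x|/|\alpha|$ if $\alpha<0$, and it is finite with probability $e^{-2\alpha|x|}$ if $\alpha\ge0$. For $|\mu|<z/2$ it follows that

$$E_\mu\sigma=1+\frac{E_\mu B(1)^+}{z/2-\mu}+\frac{E_\mu B(1)^-}{z/2+\mu}.$$

This is continuous in $\mu$ and equals $\nu$ at 0. The assertion about exponential moments follows from

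$$P_\mu(\sigma>u)\le P_\mu\{|B(u)|>z(u-1)/2\}.$$

By symmetry, it remains to consider $\mu\ge0$. For $\mu\le z/2$ the stopping probability is 1, so the supremum in (2.4) may be taken over $\mu\ge z/2$. In that range the stopping probability is

$$\Pi(\mu)=\int_0^\infty\bigl\{\phi(x+\mu)+e^{-(2\mu-z)x}\phi(x-\mu)\bigr\}dx=\int_0^\infty\phi(x+\mu)(1+e^{zx})\,dx. \tag{A.1}$$

Direct integration gives $\Pi(z)=q(z)$ and $-\Pi'(z)=\frac12(z+k)e^{-z^2/2}$. By (2.2), $-z\Pi'(z)/\Pi(z)=2$.

Let $U$ have density proportional to the last integrand in (A.1). At $\mu=z/2$ its law is that of $|N(z/2,1)|$, and it decreases stochastically as $\mu$ increases. Thus $\mathrm{Var}\,U\le1+z^2/4<2$. Now

$$-\frac{\mu\Pi'(\mu)}{\Pi(\mu)}=\mu^2+\mu EU,$$

and the derivative of the right side is $\mu(2-\mathrm{Var}\,U)+EU>0$. Hence $\mu^2\Pi(\mu)$ increases up to $\mu=z$ and decreases afterwards. Its maximum is $z^2q(z)=M^*/\nu$. ∎

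**LEMMA 2.** *Let $B$ be a standard Brownian motion with respect to some filtration, and let $T$ be a bounded stopping time. Put $y_\pm(u)=\pm zB(u)-z^2(u-1)/2$, and let $\Psi$ be as in the proof of Theorem 3.1. Then*

$$E[\Psi(y_+(T))+\Psi(y_-(T))]\ge2e^{z^2/2}q(z)+\tfrac12z^2(\nu-ET). \tag{A.2}$$

PROOF. The derivative $\Psi'$ is bounded and Lipschitz, and $\Psi''-\Psi'=-1_{(0,\infty)}$ almost everywhere. By Itô's formula,

$$\Lambda(u)=\Psi(y_+(u))+\Psi(y_-(u))+z^2u/2$$

is a martingale plus the time integral of

$$\tfrac12z^2\bigl(1-1\{y_+>0\}-1\{y_->0\}\bigr).$$

Since $y_++y_-=z^2(1-u)$, at least one of $y_\pm$ is positive before time 1, and at most one is positive after time 1. So $\Lambda$ is a supermartingale on $[0,1]$ and a submartingale on $[1,\infty)$. Optional sampling gives

$$E\Lambda(T)=E\Lambda(T\wedge1)+E\Lambda(T\vee1)-E\Lambda(1)\ge E\Lambda(1).$$

Finally,

$$E\Lambda(1)=\tfrac12z^2+E\bigl[1+z|B(1)|+e^{-z|B(1)|}\bigr]=\tfrac12z^2\nu+2e^{z^2/2}q(z).\qquad∎$$

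### An inequality for risk functions

Let $r$ be the risk function of a possibly randomized estimator of one normal mean, the variance being 1. Let $f_0\ge0$ be continuous, non-zero and compactly supported. Put $f_u=(f_0^2*\phi_u)^{1/2}$, where $\phi_u$ is the $N(0,u)$ density.

Brown's identity [3] states that the Bayes risk is one minus the Fisher information of the marginal density. Applied to the prior proportional to $f_0^2$, it gives

$$\int(r-1)f_0^2\ge-4\int(f_1')^2. \tag{A.3}$$

The next lemma shows that an inequality of this kind survives when $r-1$ is replaced by the smaller, bounded function $4(r-1)/(r+3)$.

**LEMMA 3.** *If $r$ is finite and continuous, then for every compactly supported Lipschitz function $\psi$,*

$$\int\Bigl(\psi'^2+\frac{r-1}{r+3}\,\psi^2\Bigr)\ge0. \tag{A.4}$$

PROOF. For $0\le u\le1$ put $w=1-u$. Using the unitary Fourier transform, define

$$F(u)=\int\frac{\omega^2}{1+w\omega^2}\,|\hat f_u(\omega)|^2\,d\omega .$$

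We first show that $F$ is non-increasing.

Since $f_0$ has compact support, $f_u$ and its derivatives have Gaussian decay, locally uniformly for $u>0$. Also $f_u\to f_0$ in $L^2$ as $u\to0$. Thus $F$ is continuous on $[0,1]$ and differentiable on $(0,1)$.

Fix $u\in(0,1)$ and write $f=f_u$. Let $\chi$ be the convolution of $f$ with $(2\sqrt w)^{-1}e^{-|x|/\sqrt w}$. Then $\chi$ is positive and decays exponentially, and

$$w\chi''=\chi-f,\qquad |\chi'|\le\chi/\sqrt w .$$

These facts justify the integrations by parts below. The heat equation for $f^2$ reads $2\,\partial_uf=f''+f'^2/f$. Hence

$$\begin{aligned}
wF'(u)&=w\int\chi''\Bigl(\chi''-f''-\frac{f'^2}f\Bigr)
=\int\Bigl(2\chi'f'-\chi'^2-\frac\chi ff'^2\Bigr)\\
&\le\int\chi'^2\Bigl(\frac f\chi-1\Bigr)
=-w\int\frac{\chi'^2\chi''}{\chi}
=-\frac w3\int\frac{\chi'^4}{\chi^2}\le0 .
\end{aligned}$$

Minimizing at each frequency shows that $F(0)\le\int\{\psi'^2+(f_0-\psi)^2\}$ for every $\psi$. Since $F(1)=\int(f_1')^2$, (A.3) now yields

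$$\int\bigl\{\psi'^2+(f_0-\psi)^2+\tfrac14(r-1)f_0^2\bigr\}\ge0 .$$

We may assume that $\psi\ge0$ and $\psi\not\equiv0$. The choice $f_0=4\psi/(r+3)$ gives (A.4). ∎

The last lemma is the classical passage from a non-negative quadratic form to a Riccati equation.

**LEMMA 4.** *Let $V\le L^2$ be continuous on the line, where $L>0$. Suppose that $\int(4\psi'^2+V\psi^2)\ge0$ for every compactly supported Lipschitz $\psi$. Then $h^2+2h'=V$ has a solution on the whole line with $|h|\le L$. If $V$ is jointly continuous in further parameters, $h$ can be taken jointly measurable.*

PROOF. Let $U_n$ solve $4U_n''=VU_n$ with $U_n(-n)=0$ and $U_n'(-n)=1$. Suppose that $U_n(x)=0$ for some $x>-n$. Then $U_n1_{[-n,x]}$ gives the quadratic form the value zero, and so minimizes it. It is therefore a weak solution of the differential equation on the whole line. This is impossible, because its derivative jumps at $-n$.

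Thus $h_n=2U_n'/U_n$ solves $h_n^2+2h_n'=V$ on $(-n,\infty)$. It tends to $+\infty$ at $-n$, and distinct solutions cannot cross, so $h_n$ decreases with $n$. Since $2h_n'\le L^2-h_n^2$, a value below $-L$ would cause divergence to $-\infty$ at a finite later point. Hence $h_n\ge-L$.

The limit $h$ solves the equation on the whole line, by monotone convergence in its integral form. A value above $L$ would cause divergence at a finite earlier point, so $|h|\le L$. Each $h_n$ depends continuously on the parameters, and the limit is therefore measurable. ∎
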